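# On the Number of Scenarios in Robust Multiobjective Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case multiobjective problems in $n$ variables are studied. The uncertainty sets are compact, and the data are upper semicontinuous in the uncertain parameter and uniformly Lipschitz in the decision. Suppose that, at all decisions near a weakly robust efficient solution, the set of worst cases of the $i$-th function has no reduced Čech cohomology in degrees below $k_i$. We prove a Fritz John condition in which the numbers $r_i$ of scenarios of the functions with positive multipliers satisfy $\sum_i[1+(k_i+1)(r_i-1)]\le n+1$, and we show that this inequality is sharp. Thus $\lceil (n+1)/2\rceil$ scenarios per function suffice when the worst-case sets are connected, and one suffices when they are acyclic. Neither concavity nor Clarke regularity is assumed. Under constraint qualifications, we also obtain Karush–Kuhn–Tucker conditions for weakly and properly robust efficient solutions.

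*2020 Mathematics Subject Classification.* 90C29, 90C46, 90C17, 49J52.

*Key words.* Robust multiobjective optimization, worst-case scenarios, necessary optimality conditions, acyclic sets.

## 1. Introduction and preliminaries

We work in $\mathbb R^n$, $n\ge1$, with the Euclidean norm, and write $\operatorname{co}A$ for the convex hull of $A$. A vector $\xi$ is a *regular subgradient* of a locally Lipschitz function $\phi$ at $x$ if
$$\phi(x')\ge\phi(x)+\langle\xi,x'-x\rangle+o(\|x'-x\|).$$
The limiting subdifferential $\partial\phi(x)$ consists of the limits of regular subgradients at points tending to $x$. The limiting normal cone to a closed set $\Omega$ is $N(x;\Omega)$. If $x$ minimizes $\phi$ locally on $\Omega$, then $0\in\partial\phi(x)+N(x;\Omega)$ [15, Theorem 8.15].

A *compactum* is a compact metrizable space. Cohomology is Čech cohomology over a fixed field. For an integer $k\ge0$, we call a compactum $X$ *acyclic below $k$* if $X\ne\emptyset$ and $\tilde H^q(X)=0$ for $0\le q<k$. For $k=0$ this means nonempty, and for $k=1$ it means nonempty and connected. We call $X$ *acyclic* if it is acyclic below every $k$. Contractible compacta are acyclic. The $k$-skeleton of a polytope, that is, the union of its faces of dimension at most $k$, is acyclic below $k$.

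Our subject is the uncertain problem
$$\text{(UMP)}\qquad\begin{array}{ll}\text{minimize}&(f_1(x,u_1),\dots,f_l(x,u_l))\\ \text{subject to}&f_i(x,u_i)\le0,\ \ i=l+1,\dots,l+m,\quad x\in\Omega .\end{array}$$
Here $l\ge1$, $m\ge0$, and $\Omega\subset\mathbb R^n$ is closed. For $i\in I:=\{1,\dots,l+m\}$, the scenario $u_i$ ranges over a nonempty compact metric space $\mathcal U_i$, and $f_i:\mathbb R^n\times\mathcal U_i\to\mathbb R$ is upper semicontinuous in its second argument.

Kuroiwa and Lee [11, Theorem 3.7], extending [8], proved a Fritz John condition with one scenario per function for smooth data that are concave in the parameter on convex uncertainty sets. Without concavity, their condition for properly efficient solutions [11, Theorem 3.8] involves an unspecified finite number of scenarios. Later work follows the same division. Lee and Son [12] obtained a one-scenario condition for Lipschitz data that are regular in $x$ and concave in the parameter, and showed that convexity and concavity cannot simply be deleted. Chuong [3], Saadati and Oveisiha [16], and Mashkoorzadeh and Movahedian [13] treat nonsmooth data without concavity, but take convex hulls over all worst cases. In $\mathbb R^n$, Carathéodory's theorem reduces such a hull to $n+1$ scenarios, as in John's theorem [9].

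Put
$$\psi_i(x)=\max_{u\in\mathcal U_i}f_i(x,u),\qquad \mathcal U_i(x)=\{u\in\mathcal U_i: f_i(x,u)=\psi_i(x)\}.$$
The robust counterpart of (UMP) is
$$\text{(RMP)}\qquad\text{minimize }(\psi_1(x),\dots,\psi_l(x))\ \text{ over }\ F:=\{x\in\Omega:\psi_i(x)\le0\text{ for }i>l\}.$$
We use the solution concepts of [11] in local form, which includes the global one. A point $\bar x\in F$ is *weakly robust efficient* if no $x\in F$ near $\bar x$ has $\psi_i(x)<\psi_i(\bar x)$ for all $i\le l$. It is *properly robust efficient* with constant $M>0$ if, whenever $x\in F$ is near $\bar x$, $i\le l$ and $\psi_i(x)<\psi_i(\bar x)$, some $j\le l$ satisfies
$$\psi_i(\bar x)-\psi_i(x)\le M\big(\psi_j(x)-\psi_j(\bar x)\big).$$

Our hypotheses refer to an open neighborhood $O$ of $\bar x$, a constant $L$, and integers $k_i\ge0$.

**(H1)** $f_i(\cdot,u)$ is $L$-Lipschitz on $O$ for all $i\in I$ and $u\in\mathcal U_i$.

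**(H2)** $\mathcal U_i(x)$ is acyclic below $k_i$ for all $i\in I$ and $x\in O$.

With $k_i=0$, (H2) imposes nothing. It holds with $k_i=k$ in each of the following cases.

(a) $\mathcal U_i\subset\mathbb R^p$ is convex and each $f_i(x,\cdot)$ is quasiconcave. Here $k$ is arbitrary.

(b) $\mathcal U_i$ is the $k$-skeleton of a polytope and each $f_i(x,\cdot)$ is affine. An example is the set of mixtures of at most $k+1$ scenarios from a finite list. Here $\mathcal U_i(x)$ is the $k$-skeleton of a face.

(c) $\mathcal U_i$ is a closed smooth manifold that is acyclic below $k$, each $f_i(x,\cdot)$ is smooth, and its critical points other than global maximizers are nondegenerate with at least $k+1$ positive Hessian eigenvalues. Indeed, $\mathcal U_i$ is then obtained, up to homotopy, from any nonempty regular superlevel set by attaching cells of dimension at least $k+1$ [14, §3]. These superlevel sets are therefore acyclic below $k$. So is their intersection $\mathcal U_i(x)$, by continuity of Čech cohomology.

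Under (H1), $\psi_i$ is $L$-Lipschitz and $\mathcal U_i(\cdot)$ has closed graph over $O$. For $x\in O$ we use a relaxed partial gradient of the kind introduced by Clarke [4, §2.8]:
$$f_i^\circ(x,u;d)=\limsup_{x'\to x,\ u'\to u,\ t\downarrow0}\frac{f_i(x'+td,u')-f_i(x',u')}{t},$$
$$Df_i(x,u)=\{\xi:\langle\xi,d\rangle\le f_i^\circ(x,u;d)\text{ for all }d\}.$$
The function $f_i^\circ$ is sublinear in $d$, bounded in absolute value by $L\|d\|$, and upper semicontinuous in $(x,u)$. Hence $Df_i$ has closed graph and nonempty convex values in the ball of radius $L$.

The set $Df_i(x,u)$ contains the Clarke subdifferential $\partial_1^Cf_i(x,u)$ of $f_i(\cdot,u)$ at $x$. By Lebourg's mean value theorem [4, Theorem 2.3.7], the two sets coincide wherever the multifunction $\partial^C_1f_i$ is closed. In particular, $Df_i=\{\nabla_1f_i\}$ when $\nabla_1f_i$ exists and is jointly continuous.

Assuming (H1) and (H2), we determine how many scenarios a Fritz John condition needs (Theorems 3.1 and 3.3). The $i$-th function needs at most
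$$\left\lceil\frac{n+1}{k_i+1}\right\rceil$$
of them, and all the functions share one budget. For $k_i=0$ this is John's number. For $k_i\ge n$ it is one, which extends [11, Theorem 3.7] to nonconcave, nonregular data. Theorem 3.2 treats properly efficient solutions under a constraint qualification.

The closest geometric results are those of Fenchel [7] and of Bárány and Karasev [1, Corollary 2.4]. They lower Carathéodory's number to $n$ for connected compact sets, and to $n-k+1$ for compact sets whose linear images in $\mathbb R^k$ are all convex. Our hypothesis is different, because it involves nearby decisions. The use of acyclicity in place of convexity goes back to Eilenberg and Montgomery [6]; see also Debreu [5] and Kosiński [10]. Fiberwise joins were applied to Carathéodory-type problems in [1, §5]. We combine these ideas with a filtration that distributes the available dimensions among the multipliers and the scenarios.

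## 2. Scalarizing functions and their subgradients

Fix $\bar x\in F$. Let $y_i(x)=\psi_i(x)-\psi_i(\bar x)$ for $i\le l$, and $y_i(x)=\psi_i(x)$ for $i>l$. For a nonempty polytope $P\subset\mathbb R^I_+$, define
$$\Phi_P(x)=\max_{\alpha\in P}\langle\alpha,y(x)\rangle,$$
and let $P(x)$ be the face of $P$ on which this maximum is attained. The unit vectors of $\mathbb R^I$ are denoted by $e_i$.

The *error bound condition* (EB) holds at $\bar x$ if, for some $\kappa>0$ and all $x\in\Omega$ near $\bar x$,
$$\operatorname{dist}(x,F)\le\kappa\max\{0,\psi_{l+1}(x),\dots,\psi_{l+m}(x)\}.$$

We first put some standard scalarizations in a common form. The one for proper efficiency is essentially [11, Theorem 2.2].

**Lemma 2.1.** *Assume* (H1). *Suppose that either*

(i) *$\bar x$ is weakly robust efficient and $Q=\operatorname{co}\{e_1,\dots,e_l\}$, or*

(ii) *$\bar x$ is properly robust efficient with constant $M$ and $Q=e_1+\dots+e_l+lM\operatorname{co}\{e_1,\dots,e_l\}$.*

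*Then $\bar x$ minimizes $\Phi_P$ locally on $\Omega$, with $\Phi_P(\bar x)=0$, for*
$$P=P':=\operatorname{co}(Q\cup\{e_{l+1},\dots,e_{l+m}\}).$$
*Under* (EB), *the same is true for $P=P'':=Q+c\operatorname{co}\{0,e_{l+1},\dots,e_{l+m}\}$ with $c$ large enough.*

*Proof.* Let $x\in F$ be near $\bar x$ and put $s=\max_{i\le l}y_i(x)$. In both cases $s\ge0$. In case (i), $\Phi_Q(x)=s$. In case (ii), $y_i(x)\ge-Ms$ for all $i\le l$, so $\Phi_Q(x)=\sum_{i\le l}y_i(x)+lMs\ge0$. Thus $\Phi_Q\ge0=\Phi_Q(\bar x)$ on $F$ near $\bar x$. The first assertion follows, since $\Phi_{P'}=\max\{\Phi_Q,\psi_{l+1},\dots,\psi_{l+m}\}$.

Now let $x\in\Omega$ be near $\bar x$, and let $x'$ be a nearest point of $F$. Then $\|x'-\bar x\|\le2\|x-\bar x\|$, so $\Phi_Q(x')\ge0$. If $L'$ is a Lipschitz constant of $\Phi_Q$ on $O$, we get $\Phi_Q(x)\ge-L'\operatorname{dist}(x,F)$. As $\Phi_{P''}=\Phi_Q+c\max\{0,\psi_{l+1},\dots,\psi_{l+m}\}$, any $c\ge L'\kappa$ will do. ■

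To estimate $\partial\Phi_P$ we need three topological lemmas. We use the following facts from [2, Chapter II] and [17, Chapter 6]:

- the Mayer–Vietoris sequence for closed subsets of a compactum;
- the identity $H^q(X,A)=H_c^q(X\setminus A)$ for compact pairs, where $H_c$ denotes compactly supported cohomology;
- the Künneth formula for $H_c$ over a field;
- the Vietoris–Begle theorem [17, Theorem 6.9.15]: a continuous map between compacta whose fibers are all acyclic below $n$ induces isomorphisms in cohomology in degrees less than $n$.

The $r$-fold join $X^{*r}$ of a nonempty compactum $X$ is the compactum of ordered formal convex combinations $\theta^1u^1\oplus\dots\oplus\theta^ru^r$ of points of $X$, in which $u^s$ is forgotten when $\theta^s=0$. If $A\subset X$ is closed and nonempty and $r\le r'$, we regard $A^{*r}$ as a closed subset of $X^{*r'}$ by appending zero weights.

**Lemma 2.2.** *If $X$ is acyclic below $k$, then $X^{*r}$ is acyclic below $r(k+1)-1$.*

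*Proof.* This is standard. The join $X*Y$ of two nonempty compacta is connected. It is the union of two closed halves, which deformation retract onto $X$ and $Y$ and intersect in $X\times Y$. The Mayer–Vietoris sequence and the Künneth formula give
$$\tilde H^{q+1}(X*Y)\cong\bigoplus_{i+j=q}\tilde H^i(X)\otimes\tilde H^j(Y).$$
So if $X$ and $Y$ are acyclic below $a$ and $b$, then $X*Y$ is acyclic below $a+b+1$. Induction on $r$ finishes the proof. ■

Call a chain of compacta $X_0\subset X_1\subset\dots\subset X_n$ a *tower* if each $X_t$ is acyclic below $t$. The skeleta of a polytope form a tower. The next lemma shows that towers can be multiplied in the same way as skeleta.

**Lemma 2.3.** *If $(X_t)$ and $(Y_t)$ are towers, then the sets $Z_t=\bigcup_{a+b=t}X_a\times Y_b$ form a tower.*

*Proof.* The sets $Z_t$ are nonempty, compact and increasing. For $a\ge1$, the exact sequence
$$\tilde H^{q-1}(X_{a-1})\to H^q(X_a,X_{a-1})\to\tilde H^q(X_a)$$
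shows that $H_c^q(X_a\setminus X_{a-1})=0$ for $q<a$. The same holds for the second tower.

Fix $t\ge1$. For $t\le s\le2t$, put
$$W_s=\bigcup\{X_a\times Y_b:\ a,b\le t,\ a+b\le s\}.$$
Then $W_t=Z_t$ and $W_{2t}=X_t\times Y_t$. For $s>t$, the set $W_s\setminus W_{s-1}$ is the disjoint union of the sets
$$(X_a\setminus X_{a-1})\times(Y_b\setminus Y_{b-1})=(X_a\times Y_b)\setminus W_{s-1},\qquad a+b=s,\quad1\le a,b\le t.$$
These finitely many sets are closed in $W_s\setminus W_{s-1}$, and hence also open in it. By the Künneth formula, $H^q(W_s,W_{s-1})=0$ for $q<s$.

It follows that $\tilde H^q(W_s)\to\tilde H^q(W_{s-1})$ is onto whenever $q<t<s$. For $q<t$, the group $\tilde H^q(Z_t)$ is therefore a quotient of $\tilde H^q(X_t\times Y_t)$, which vanishes by the Künneth formula. ■

The third lemma is a version of the argument in [6].

**Lemma 2.4.** *Let $B\subset\mathbb R^n$ be the closed ball of radius $\delta>0$ about $0$, and let $S$ be its boundary. Let $\Gamma$ be a compactum, and let $p:\Gamma\to B$ and $w:\Gamma\to\mathbb R^n$ be continuous. Suppose that $p^{-1}(x)$ is acyclic below $n$ for every $x\in B$, and that $\langle w,p\rangle>0$ on $p^{-1}(S)$. Then $w$ has a zero.*

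*Proof.* By the Vietoris–Begle theorem, $\tilde H^{n-1}(\Gamma)=0$, and $p^*:\tilde H^{n-1}(S)\to\tilde H^{n-1}(p^{-1}(S))$ is an isomorphism of nonzero spaces. Suppose that $w$ has no zero. Then $\delta w/\|w\|$ maps $\Gamma$ into $S$. Its restriction to $p^{-1}(S)$ is homotopic to $p$, because there the segment from $w$ to $p$ avoids $0$. Hence $p^*$ factors through $\tilde H^{n-1}(\Gamma)=0$, a contradiction. ■

In the following theorem $\bar x$ need not be efficient or feasible, and each $y_i$ may be $\psi_i$ minus any constant.

**Theorem 2.5.** *Assume* (H1) *and* (H2). *Let $P\subset\mathbb R^I_+$ be a nonempty polytope and let $\xi\in\partial\Phi_P(\bar x)$. Then there are a face $G$ of $P$, a vector $\alpha\in G\cap P(\bar x)$, integers $r_i\ge1$ and scenarios $u_i^1,\dots,u_i^{r_i}\in\mathcal U_i(\bar x)$ such that*
$$\xi\in\sum_{i\in I}\alpha_i\operatorname{co}\bigcup_{s=1}^{r_i}Df_i(\bar x,u_i^s)\tag{1}$$
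*and*
$$\dim G+\sum_{i\in I}(k_i+1)(r_i-1)\le n.\tag{2}$$

*Proof.* Write $\Phi=\Phi_P$. Only finitely many choices of $G$ and $(r_i)$ satisfy (2). The multifunctions $P(\cdot)$, $\mathcal U_i(\cdot)$ and $Df_i$ have closed graphs and take values in fixed compact sets. Hence the pairs $(x,\xi)$ for which the conclusion holds, with $x$ in place of $\bar x$, form a closed subset of $O\times\mathbb R^n$. Since the hypotheses are the same at all points of $O$, it suffices to treat a regular subgradient $\xi$. We translate so that $\bar x=0$.

Fix $\varepsilon>0$. Choose $\delta\in(0,\varepsilon)$ such that the closed ball $B$ of radius $\delta$ about $0$ lies in $O$ and
$$\Phi(x)-\Phi(0)\ge\langle\xi,x\rangle-\varepsilon\delta\qquad(x\in B).\tag{3}$$

*Step 1: continuous mean value vectors.* Let $\Lambda_i=\{(x,u):x\in B,\ u\in\mathcal U_i(x)\}$, which is compact. We construct a continuous map $b_i:\Lambda_i\to\mathbb R^n$ with $\|b_i\|\le L$ such that
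$$\langle b_i(x,u),x\rangle\ge\psi_i(x)-\psi_i(0)-\varepsilon\delta\tag{4}$$
and, for every $d\in\mathbb R^n$,
$$\langle b_i(x,u),d\rangle\le\sup\{f_i^\circ(x',u';d):x'\in B,\ \operatorname{dist}(u',u)<\varepsilon\}.\tag{5}$$

Given $(x_0,u_0)\in\Lambda_i$, Lebourg's theorem provides $x'\in[0,x_0]$ and $\zeta\in\partial_1^Cf_i(x',u_0)$ with
$$\langle\zeta,x_0\rangle=f_i(x_0,u_0)-f_i(0,u_0)\ge\psi_i(x_0)-\psi_i(0).$$
Since $\psi_i$ is continuous, the constant vector $\zeta$ satisfies (4) and (5) on a neighborhood of $(x_0,u_0)$ in $\Lambda_i$, and $\|\zeta\|\le L$. All three requirements are convex in the value $b_i(x,u)$. A finite partition of unity therefore gives $b_i$.

*Step 2: a space of admissible combinations.* For $0\le t\le n$, put $\rho_i(t)=\lfloor t/(k_i+1)\rfloor+1$. Then
$$(k_i+1)(\rho_i(t)-1)\le t\le\rho_i(t)(k_i+1)-1.\tag{6}$$
Let $x\in B$. By (H2), Lemma 2.2 and the second inequality in (6), the sets $\mathcal U_i(x)^{*\rho_i(t)}$, $0\le t\le n$, form a tower. So do the skeleta $P(x)^{(t)}$ of the polytope $P(x)$. Repeated use of Lemma 2.3 shows that
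$$Z(x)=\bigcup_{t_0+\sum_{i\in I}t_i=n}P(x)^{(t_0)}\times\prod_{i\in I}\mathcal U_i(x)^{*\rho_i(t_i)}\ \subset\ P\times\prod_{i\in I}\mathcal U_i^{*(n+1)}$$
is acyclic below $n$. The union is taken over nonnegative integers $t_0$ and $t_i$. Put
$$\Gamma=\{(x,z):x\in B,\ z\in Z(x)\}.$$

For fixed $t_0$ and $(t_i)$, consider the tuples $(x,\alpha,(\theta_i^s),(u_i^s))$ in which $x\in B$, $\alpha\in P(x)^{(t_0)}$, $u_i^s\in\mathcal U_i(x)$, and $(\theta_i^s)_{s\le\rho_i(t_i)}$ is a probability vector for each $i$. They form a compact set, because $P(x)^{(t_0)}=P(x)\cap P^{(t_0)}$ and the graphs involved are closed. The Hausdorff space $\Gamma$ is a continuous image of the disjoint union of these finitely many compact sets. Thus $\Gamma$ is a compactum and carries the quotient topology.

The expression
$$b(x,z)=\sum_{i\in I}\alpha_i\sum_s\theta_i^s\,b_i(x,u_i^s)$$
is continuous in the tuple and ignores scenarios of weight zero. It therefore defines a continuous map $b:\Gamma\to\mathbb R^n$.

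*Step 3: an approximate representation of $\xi$.* Let $A=\max_{\alpha\in P}\sum_i\alpha_i$. For $(x,z)\in\Gamma$ we have $\langle\alpha,y(x)\rangle=\Phi(x)$ and $\langle\alpha,y(0)\rangle\le\Phi(0)$. Since $\alpha\ge0$, inequalities (4) and (3) give
$$\langle b(x,z),x\rangle\ge\Phi(x)-\Phi(0)-A\varepsilon\delta\ge\langle\xi,x\rangle-(A+1)\varepsilon\delta.$$
Consequently the map
$$w(x,z)=b(x,z)-\xi+(A+2)\frac{\varepsilon}{\delta}\,x$$
satisfies $\langle w(x,z),x\rangle\ge\varepsilon\delta>0$ when $\|x\|=\delta$. Lemma 2.4, with $p(x,z)=x$, yields a zero of $w$. At this point of $\Gamma$,
$$\|b(x,z)-\xi\|\le(A+2)\varepsilon.\tag{7}$$
Represent the point by a tuple as in Step 2. Its vector $\alpha$ lies in a face $G$ of $P$ of dimension at most $t_0$. With $r_i=\rho_i(t_i)$, the first inequality in (6) gives (2).

*Step 4: the limit.* Let $\varepsilon\to0$ along a sequence for which $G$ and $(r_i)$ are constant and all the quantities $\alpha$, $\theta_i^s$, $u_i^s$ and $b_i(x,u_i^s)$ converge. Denote their limits by $\bar\alpha$, $\bar\theta_i^s$, $\bar u_i^s$ and $\zeta_i^s$. Since $x\to0$, we have $\bar\alpha\in G\cap P(0)$ and $\bar u_i^s\in\mathcal U_i(0)$. By (5) and the upper semicontinuity of $f_i^\circ$, we have $\zeta_i^s\in Df_i(0,\bar u_i^s)$. Finally, (7) gives $\xi=\sum_i\bar\alpha_i\sum_s\bar\theta_i^s\zeta_i^s$, which is (1). ■

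Taking $P=\{e_i\}$, we obtain
$$\partial\psi_i(\bar x)\subset\bigcup_{u^1,\dots,u^r\in\,\mathcal U_i(\bar x)}\operatorname{co}\bigcup_{s=1}^rDf_i(\bar x,u^s),\qquad r=\left\lceil\frac{n+1}{k_i+1}\right\rceil.$$
This refines the usual estimate by the convex hull over all worst cases.

## 3. Robust optimality conditions with few scenarios

A *multiplier system* at $\bar x\in F$ consists of a nonzero vector $\alpha\in\mathbb R^I_+$, integers $r_i\ge1$, and scenarios $u_i^1,\dots,u_i^{r_i}\in\mathcal U_i(\bar x)$, $i\in I$, such that
$$0\in\sum_{i\in I}\alpha_i\operatorname{co}\bigcup_{s=1}^{r_i}Df_i(\bar x,u_i^s)+N(\bar x;\Omega)\tag{8}$$
and
$$\alpha_i\psi_i(\bar x)=0,\qquad i=l+1,\dots,l+m.\tag{9}$$

The *extended Mangasarian–Fromovitz constraint qualification* (EMFCQ) requires a vector $d$ such that $\langle\eta,d\rangle\le0$ for all $\eta\in N(\bar x;\Omega)$, and
$$f_i^\circ(\bar x,u;d)<0\quad\text{whenever } i>l,\ \psi_i(\bar x)=0,\ u\in\mathcal U_i(\bar x).$$
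For smooth data and $\Omega=\mathbb R^n$, this is the condition used in [11].

We can now prove the main result.

**Theorem 3.1.** *Let $\bar x$ be weakly robust efficient for* (UMP), *and assume* (H1) *and* (H2). *Then there is a multiplier system at $\bar x$ with*
$$\sum_{i:\ \alpha_i>0}\big[1+(k_i+1)(r_i-1)\big]\le n+1.\tag{10}$$
*In particular, one may take $r_i\le\lceil(n+1)/(k_i+1)\rceil$ for all $i$. If* (EMFCQ) *holds, then $(\alpha_1,\dots,\alpha_l)\ne0$.*

*Proof.* In case (i) of Lemma 2.1, $P'$ is the unit simplex of $\mathbb R^I$. As $\bar x$ minimizes $\Phi_{P'}$ locally on $\Omega$, there is $\xi\in\partial\Phi_{P'}(\bar x)$ with $-\xi\in N(\bar x;\Omega)$. Apply Theorem 2.5 to $\xi$. Then $\alpha\ne0$, and (1) gives (8). Since $\langle\alpha,y(\bar x)\rangle=\Phi_{P'}(\bar x)=0$ and $y(\bar x)\le0$, we also get (9).

A face of the simplex that contains $\alpha$ has dimension at least $\#\{i:\alpha_i>0\}-1$. So (2) implies (10). It also implies $r_i\le\lfloor n/(k_i+1)\rfloor+1=\lceil(n+1)/(k_i+1)\rceil$.

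Suppose that (EMFCQ) holds and that a multiplier system has $\alpha_1=\dots=\alpha_l=0$. By (9), its positive multipliers all belong to active constraints, and there is at least one. Taking the inner product of (8) with $d$ gives $0<0$, which is impossible. ■

**Theorem 3.2.** *Assume* (H1) *and* (H2). *In each of the cases below there is a multiplier system at $\bar x$ that has the stated property and satisfies*
$$\sum_{i\in I}(k_i+1)(r_i-1)\le n.\tag{11}$$

(i) *If $\bar x$ is weakly robust efficient and* (EB) *holds, the system has $(\alpha_1,\dots,\alpha_l)\ne0$.*

(ii) *If $\bar x$ is properly robust efficient and either* (EB) *or* (EMFCQ) *holds, the system has $\alpha_i>0$ for all $i\le l$.*

*Proof.* Take $Q$ from the corresponding case of Lemma 2.1. Let $P=P''$ if (EB) holds, and $P=P'$ otherwise. As in the preceding proof, Theorem 2.5 gives a multiplier system with $\alpha\in P$, and (2) gives (11).

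If $P=P''$, the objective part $\sum_{i\le l}\alpha_ie_i$ lies in $Q$. If $P=P'$, it is a nonnegative multiple of a point of $Q$, and it is nonzero by the last paragraph of the preceding proof. The points of $Q$ are nonzero, and in case (ii) their first $l$ coordinates are positive. ■

When all $k_i$ are zero, (11) is the count in the Shapley–Folkman lemma [18]. We next show that every pattern allowed by (10) is needed by some problem, and likewise for (11) in Theorem 3.2(ii).

**Theorem 3.3.** *Let $n,l\ge1$ and $m\ge0$, and let integers $k_i\ge0$ and $r_i\ge1$, $i\in I$, be given. In each case below there is a problem* (UMP) *with $\Omega=\mathbb R^n$, convex uncertainty sets, and continuous functions affine in $x$, which satisfies* (H1), (H2) *and* (EMFCQ) *at $\bar x=0$ and has the stated property.*

(i) *If $\sum_{i\in I}[1+(k_i+1)(r_i-1)]\le n+1$, then $0$ is weakly robust efficient. Every multiplier system has all $\alpha_i>0$ and uses at least $r_i$ distinct scenarios for each $f_i$.*

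(ii) *If $m=0$ and* (11) *holds, then $0$ is properly robust efficient. Every multiplier system with all $\alpha_i>0$ uses at least $r_i$ distinct scenarios for each $f_i$.*

*Proof.* Take disjoint index sets $J_i$ with $|J_i|=1+(k_i+1)(r_i-1)$, and let $J$ be their union. Let $\mathcal U_i$ be the unit simplex of $\mathbb R^{J_i}$. Its $k_i$-skeleton $S_i$ consists of the points with at most $k_i+1$ positive coordinates. For vectors $a_h\in\mathbb R^n$, $h\in J$, to be chosen below, set
$$f_i(x,u)=\sum_{h\in J_i}u_h\langle a_h,x\rangle-\operatorname{dist}(u,S_i).$$
Then (H1) holds, and $\psi_i(x)=\max_{h\in J_i}\langle a_h,x\rangle$.

For small $x$, the first term of $f_i$ has Lipschitz constant less than $1$ in $u$. Moving a point $u\notin S_i$ to a nearest point of $S_i$ then strictly increases $f_i(x,u)$. Hence $\mathcal U_i(x)$ is the $k_i$-skeleton of a face of $\mathcal U_i$, and (H2) holds.

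Any multiplier system gives a relation $\sum_{h\in J}\beta_ha_h=0$, in which $(\beta_h)_{h\in J_i}$ is $\alpha_i$ times a convex combination of scenarios from $\mathcal U_i(0)=S_i$. If all $\beta_h$ are positive, then $\alpha_i>0$ and the supports of these scenarios cover $J_i$. Their number is then at least $\lceil|J_i|/(k_i+1)\rceil=r_i$. It remains to choose the vectors so that $\beta>0$ is forced.

(i) Since $|J|\le n+1$, we can choose the $a_h$ with sum zero and spanning a space of dimension $|J|-1$. Every linear relation among them has equal coefficients. As $\sum_h\beta_h=\sum_i\alpha_i>0$, all $\beta_h$ are positive.

A feasible $x$ with all objectives negative would give $\sum_h\langle a_h,x\rangle<0$. So $0$ is weakly robust efficient. The vectors belonging to the constraints form a proper subfamily and are thus linearly independent. Some $d$ has inner product $-1$ with each of them, which gives (EMFCQ).

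(ii) By (11), there are mutually orthogonal subspaces of dimensions $|J_i|-1$. Choose $(a_h)_{h\in J_i}$ with sum zero and spanning the $i$-th subspace. Then $\psi_i\ge0=\psi_i(0)$, so $0$ is properly robust efficient, and (EMFCQ) is vacuous. The relation splits into one relation for each $J_i$. Hence $\beta$ is constant on $J_i$, with sum $\alpha_i>0$. ■

The case of one scenario deserves a separate statement.

**Corollary 3.4.** *Assume* (H1), *and let every $\mathcal U_i(x)$, $x\in O$, be acyclic below $n$. If $\bar x$ is weakly robust efficient, there are a nonzero $\alpha\in\mathbb R^I_+$ satisfying* (9) *and scenarios $\bar u_i\in\mathcal U_i(\bar x)$ such that*
$$0\in\sum_{i\in I}\alpha_iDf_i(\bar x,\bar u_i)+N(\bar x;\Omega).\tag{12}$$
*Under* (EB) *or* (EMFCQ) *one may take $(\alpha_1,\dots,\alpha_l)\ne0$. If, in addition, $\bar x$ is properly robust efficient, one may take $\alpha_1,\dots,\alpha_l>0$.*

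*Proof.* Use Theorems 3.1 and 3.2 with all $k_i=n$. ■

For acyclic worst-case sets the count is independent of $n$, and the Fritz John condition extends to infinite dimensions.

**Corollary 3.5.** *Replace $\mathbb R^n$ by a real Banach space $X\neq\{0\}$, so that $Df_i(x,u)\subset X^*$. Assume* (H1), *and let every $\mathcal U_i(x)$, $x\in O$, be acyclic. If $\bar x$ is weakly robust efficient, then* (9) *and* (12) *hold for some nonzero $\alpha\in\mathbb R^I_+$ and some $\bar u_i\in\mathcal U_i(\bar x)$, with Clarke's normal cone in place of $N(\bar x;\Omega)$.*

*Proof.* Let $P$ be the unit simplex of $\mathbb R^I$, and put $\sigma=\operatorname{dist}(\cdot,\Omega)$. The $L$-Lipschitz function $\Phi_P$ has a local minimum on $\Omega$ at $\bar x$. By [4, Proposition 2.4.3], $\bar x$ is an unconstrained local minimizer of $\Phi_P+L\sigma$.

Regard $L\sigma$ as an additional function with a one-point uncertainty set. For a nonzero finite-dimensional subspace $E$, apply Theorem 2.5 on $\bar x+E$, with the polytope $P\times\{1\}$, with $\xi=0$, and with all $k_i=\dim E$. Restriction to a subspace does not increase the generalized directional derivatives. We therefore obtain $(\alpha,(u_i))\in P(\bar x)\times\prod_i\mathcal U_i(\bar x)$ such that
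$$\sum_i\alpha_if_i^\circ(\bar x,u_i;d)+L\sigma^\circ(\bar x;d)\ge0\qquad(d\in E).$$
By upper semicontinuity, the set $K_E$ of all such points is compact. Also $K_{E+E'}\subset K_E\cap K_{E'}$. Hence the sets $K_E$ have a common point, for which the inequality holds on all of $X$. The subdifferential sum rule for continuous sublinear functions gives (12), and $\alpha\in P(\bar x)$ gives (9). ■

We return to $\mathbb R^n$. For smooth data, the number of scenarios can be reduced without changing the multipliers. The reduction therefore applies whatever constraint qualification produced them.

**Corollary 3.6.** *Assume* (H1) *and* (H2), *and let each $\nabla_1f_i$ exist and be continuous on $O\times\mathcal U_i$. For every multiplier system at $\bar x$, there is one with the same $\alpha$ that satisfies* (11).

*Proof.* By (8), there are probability vectors $(\theta_i^s)_s$ such that the gradient $\xi$ of $\sum_i\alpha_i\sum_s\theta_i^sf_i(\cdot,u_i^s)$ at $\bar x$ lies in $-N(\bar x;\Omega)$. This function is a minorant of $\sum_i\alpha_i\psi_i$ and agrees with it at $\bar x$. Thus $\xi$ is a regular subgradient of $\Phi_{\{\alpha\}}$ at $\bar x$. Apply Theorem 2.5 with $P=\{\alpha\}$. ■

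We close with two examples that explain the form of the hypotheses and of the conclusion. In both, $l=1$, $m=0$, $\Omega=\mathbb R^n$ and $\bar x=0$.

**Example 3.7.** It is not enough to impose (H2) at $\bar x$ alone. Let $n=2$, $\mathcal U_1=[0,2\pi]$ and
$$f_1(x,u)=x_1\cos u+x_2\sin u.$$
Then $\psi_1(x)=\|x\|$ is minimized at $0$, and $\mathcal U_1(0)$ is an interval. Yet $\nabla_1f_1(0,u)\ne0$ for all $u$, so one scenario does not suffice. Here $\mathcal U_1((t,0))=\{0,2\pi\}$ for $t>0$.

Since $f_1(0,\cdot)=0$ is concave, the example also shows that the concavity assumption of [11, Theorem 3.7], printed only at $\bar x$, must be read as holding near $\bar x$. The proof given there uses it in that form.

**Example 3.8.** The set $Df_i$ cannot be replaced by the limiting subdifferential in $x$, even under concavity. Let $n=1$, $\mathcal U_1=[-1,1]$ and $f_1(x,u)=-|x-u|$. Near $0$ we have $\psi_1=0$ and $\mathcal U_1(x)=\{x\}$. Corollary 3.4 applies, and indeed $0\in Df_1(0,0)=[-1,1]$. The limiting subdifferential of $f_1(\cdot,0)$ at $0$ is $\{-1,1\}$, which does not contain $0$.
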